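# Subset Selection with Dynamic Cost Constraints: A $\sqrt n$ Budget Loss without Submodularity of the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a subset of $n$ elements that maximizes a monotone function $f$ under a general cost constraint whose bound $B$ varies over time. The known guarantee for Pareto optimization compares the solution for a budget $b\le B$ with the optimum for a reduced budget $b/\rho$. The loss $\rho$ can be linear in $n$, and it is infinite if the cost has submodularity ratio zero. We give a randomized algorithm that, for every monotone subadditive cost and all $b\le B$ simultaneously, computes a $(1-\varepsilon)$-approximation with loss $O(\sqrt{n\ln(8/\varepsilon)/\alpha_f})$, where $\alpha_f$ is the submodularity ratio of $f$. It uses polynomially many evaluations, and its guarantee extends to arbitrary monotone costs in terms of marginal costs. We show that this loss is optimal up to a factor $O(\sqrt{\log n})$. Furthermore, every deterministic algorithm with polynomially many evaluations needs a loss of $\Omega(n/\log n)$ to reach a constant ratio.

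## 1 Introduction

The resources available for solving a problem are limited and often change over time. Moreover, the cost of a selection is rarely the sum of the costs of its parts. Customers can share a vehicle, and the duration of a project is determined by its busiest machine. Such costs are subadditive: serving two groups together is no more expensive than serving them separately. They need not be close to submodular.

For monotone submodular objectives, the greedy algorithm achieves ratio $1-1/e$ under a cardinality constraint [13]. Sviridenko obtained this ratio for linear costs by partial enumeration [18]. Zhang and Vorobeychik [20] and Qian et al. [15] considered general monotone costs. The latter showed that the Pareto optimization algorithm POMC achieves the ratio $\phi=(\alpha_f/2)(1-e^{-\alpha_f})$.

Roostapour, Neumann, Neumann and Friedrich [16, Theorem 5] proved that POMC obtains the ratio $\phi$ for all budgets $b\in[0,B]$ at once. It needs $O(nP_{\max}B/\delta_{\hat c})$ iterations, where $P_{\max}$ is the largest population size and $\delta_{\hat c}$ is the smallest marginal cost. EAMC [3] and its dynamic counterpart FPOMC [4] reach $\phi$ in polynomial time. For submodular objectives and linear costs, Zhu et al. [21] gave an evolutionary algorithm with ratio $1/2$. Liu and Qian [12] proved $1/2$ for POMC and $0.6174$ for their algorithm EPOL.

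For general costs, the ratio $\phi$ refers to the optimum for a reduced budget $b/\rho$. We call $\rho$ the *budget loss*. In [16] it can be of order $n$ even for submodular costs, and it is unbounded as the submodularity ratio of the cost tends to zero.

Smaller losses are known for exactly submodular costs. Iyer and Bilmes [10] obtained ratio $1-1/e$ with loss $O(\sqrt n\log n)$ for submodular objectives, using the ellipsoidal approximation of Goemans et al. [8]. Svitkina and Fleischer [19] determined the loss $\Theta(\sqrt{n/\log n})$ for the objective $|X|$. Supermodular costs of bounded curvature are treated in [17]. For subadditive functions, Badanidiyuru et al. [1] construct $\tilde O(\sqrt n)$-approximations, but they need demand queries, which are stronger than evaluations. To our knowledge, no loss $n^{1-\Omega(1)}$ was known for subadditive costs that can only be evaluated.

In this paper, we obtain a loss of order $\sqrt n$ without any submodularity or curvature assumption on the cost. For every budget $b\le B$, our algorithm finds a feasible solution of value at least $(1-\varepsilon)f(O)$. Here $O$ is any set whose addition never raises the cost of a solution by more than $b/\rho^*$, and
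$$\rho^*=43\sqrt{n\ln(8/\varepsilon)/\alpha_f}.$$
For subadditive costs, this condition just says that $O$ costs at most $b/\rho^*$. Under the assumptions of [16], we obtain the ratio $1-e^{-\alpha_f}$ with a loss that is never larger than theirs and whose worst-case dependence on $n$ is $\sqrt n$. The number of evaluations is polynomial and does not involve $P_{\max}$. We also prove that the loss is nearly optimal, and that it cannot be reached for subadditive costs without randomization.

The algorithm keeps the population of POMC but creates solutions from an evolving product distribution, as estimation-of-distribution algorithms do [2]. It builds on the continuous greedy method [5, 6]. The new ingredient is an exploration step that spends the same amount on every element. We analyze it by combining a standard bound on first-order Fourier coefficients [14] with an inequality of Hardy type [9].

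Section 2 states the problems. Section 3 presents the algorithm, the lower bound for deterministic algorithms, the approximation guarantees, and the lower bound for randomized algorithms. Section 4 concludes.

## 2 Problem Formulation

Let $V$ be a set of $n\ge2$ elements. For a set function $h$, we write $h(v)=h(\{v\})$ and $h(v\mid X)=h(X\cup\{v\})-h(X)$. The *submodularity ratio* $\alpha_h$ of a monotone function $h$ is the largest number in $[0,1]$ such that $h(v\mid X)\ge\alpha_h\,h(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$.

The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone. As in [3], we are given a number $0<\alpha\le\alpha_f$. Adding the elements of a set $O$ to $X$ one at a time shows
$$\sum_{v\in O}f(v\mid X)\ge\alpha_f\big(f(X\cup O)-f(X)\big).\tag{1}$$

The monotone cost $c$ is accessed through a monotone function $\hat c$ with $c\le\hat c\le\psi c$. Exact evaluation is the case $\psi=1$. We assume $\hat c(\emptyset)=0$ and $\delta:=\min_v\hat c(v)>0$. The latter is weaker than the condition $\delta_{\hat c}>0$ needed in [16], as $\delta\ge\delta_{\hat c}$. An *evaluation* returns $f(X)$ and $\hat c(X)$ for one set $X$. Let $\mathrm{OPT}(b)=\max\{f(X):c(X)\le b\}$.

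**Definition 1 (The Static Problem).** A set $X$ is a *$\varphi$-approximation with loss $\rho$* for the budget $b$ if $c(X)\le b$ and $f(X)\ge\varphi\cdot\mathrm{OPT}(b/\rho)$. Given $B$, the task is to compute a population that contains such a set for every $b\in[0,B]$.

Roostapour et al. assume that $c$ and $\hat c$ both have submodularity ratio $\alpha_c>0$. Let $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(v)$ be the curvature of $c$, and let $K_c\ge1$ bound the size of the sets of cost at most $b$. Their theorem gives the ratio $\phi$ with loss
$$\rho_0=\frac{\psi K_c}{\alpha_c\big(1+\alpha_c^2(K_c-1)(1-\kappa_c)\big)}.$$
For curvature close to $1$, this is about $\psi K_c/\alpha_c$. The theorem gives no guarantee for the cost $\max\{|X\cap U|,|X\setminus U|\}$ with $2\le|U|<n$, which has $\alpha_c=0$.

We replace these parameters by the *largest marginal cost* of a set,
$$\Delta(O)=\max_{X\subseteq V}\big(\hat c(X\cup O)-\hat c(X)\big)\ \ge\ \hat c(O).$$
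If $\hat c$ is *subadditive*, that is, $\hat c(X\cup Y)\le\hat c(X)+\hat c(Y)$ for all $X,Y$, then $\Delta(O)=\hat c(O)$. If $\hat c$ has submodularity ratio $\alpha_c>0$, then adding the elements of $O$ one at a time gives $\Delta(O)\le\hat c(O)/\alpha_c$.

**Definition 2 (The Dynamic Problem).** The bound undergoes a sequence of changes. After each change from $B$ to $B^*$, the population has to be updated so that it solves the static problem for $B^*$.

## 3 Theoretical Analysis

We first describe the algorithm. We then show that deterministic algorithms have an almost linear loss, before proving that ours does not.

### 3.1 Algorithms

A solution $X$ *dominates* $Y$ if $f(X)\ge f(Y)$ and $\hat c(X)\le\hat c(Y)$. To *insert* $X$ into the population $P$, we check whether a member of $P$ dominates $X$. If none does, we add $X$ and remove the members that it dominates. Hence $P$ always contains a solution dominating any given set inserted earlier.

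For $y\in\mathbb R_{\ge0}^V$, let $R(y)$ be the random set that contains each $v$ independently with probability $1-e^{-y_v}$. Fix $\varepsilon\in(0,1)$ and put
$$\sigma=\sqrt{\frac{\alpha}{450\,n\ln(8/\varepsilon)}},\quad \zeta=\frac{\varepsilon\sigma^2}{4},\quad N=\Big\lceil\frac1{5\zeta^2}\Big\rceil,\quad \eta=\frac1{5N},\quad J=\Big\lfloor\frac2\varepsilon\ln\frac n\alpha\Big\rfloor.$$
These choices satisfy
$$N\eta=\tfrac15,\qquad \eta\le\zeta^2,\qquad \zeta\le\tfrac{\sigma^2}4\le\tfrac1{10},\qquad 2n\zeta\le\tfrac{\alpha\varepsilon}{32}.\tag{2}$$

Algorithm 1 looks for a solution of cost at most $b$ and value close to a target $M>0$. In each generation it estimates a price $a_v$ and a gain $d_v$ for every element. It spends $\eta$ evenly on all elements, and another $\eta$ on the element with the best ratio of gain to price.

> **Algorithm 1: Search$(b,M,\beta)$**
>
> 1. Let $\bar c(X)=\min\{1,\hat c(X)/b\}$ and $g(X)=\max\{0,1-f(X)/M\}$.
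> 2. Set $y\leftarrow0$ and $\mu\leftarrow\lceil\zeta^{-2}\ln(8nN/\beta)\rceil$.
> 3. For $t=1,\dots,N$:
>    - Draw independent samples $R_1,\dots,R_\mu$ of $R(y)$.
>    - For all $v$, set $a_v\leftarrow2\zeta+\frac1\mu\sum_i\bar c(v\mid R_i)$ and $d_v\leftarrow-\zeta-\frac1\mu\sum_ig(v\mid R_i)$.
>    - *Exploration:* for all $v$, increase $y_v$ by $\eta/(na_v)$.
>    - *Greedy step:* choose $u\in\arg\max_v d_v/a_v$ and increase $y_u$ by $\eta/a_u$.
> 4. Draw $\mu$ independent samples of $R(y)$ and insert them into $P$.

Algorithm 2, Pareto Optimization with Distribution Search (PODS), calls this procedure for geometrically increasing budgets. Its second step is a form of partial enumeration [18], with seeds of size two as in [7, 11]. That step is used only in Corollary 10, to cover the instances on which $\rho_0$ is already small.

> **Algorithm 2: PODS**
>
> 1. Insert all sets of size at most $3$ into an empty population $P$.
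> 2. Order $V$ by nondecreasing $\hat c(v)$, and let $V_j$ be the first $j$ elements. For every $j$ and every set $S$ of size $2$, start with $X=S$. While $V_j\not\subseteq X$, add the element $v\in V_j\setminus X$ maximizing $f(v\mid X)/\hat c(v\mid X)$ and insert $X$. Elements with $\hat c(v\mid X)=0$ are taken first.
> 3. For every integer $i\ge0$ with $b_i:=2^i\delta\le B$, process *level* $i$ unless this has been done before:
>    - Let $F_i=\max\{f(v):\hat c(v)\le b_i\}$ and $\beta_i=1/\big(n(J+1)(i+1)(i+2)\big)$.
>    - If $F_i>0$, call Search$(b_i,\,F_i(1-\varepsilon/2)^{-j},\,\beta_i)$ for $j=0,\dots,J$.
> 4. For a budget $b\le B$, return the best $X\in P$ with $\hat c(X)\le b$. When $B$ changes, repeat step 3.

Solutions created by the mutation operator of POMC may be inserted at any time without harming the approximation guarantees.

### 3.2 Deterministic Algorithms

The following theorem applies to the generalized greedy algorithm, to its variants with partial enumeration, and to every other deterministic algorithm. Badanidiyuru et al. [1] proved a bound in the same spirit for approximating a subadditive function on all sets.

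**Theorem 3.** *Consider a deterministic algorithm that makes at most $Q$ evaluations. Let $m=\lceil\log_2(4(Q+n+1))\rceil$, $\rho\ge1$, $b=2m\rho$ and $f(X)=|X|$. There is a monotone subadditive cost $c=\hat c$ for which the output is infeasible or has value at most $(4m\rho/n)\cdot\mathrm{OPT}(b/\rho)$.*

*Proof.* Run the algorithm and report the cost $|S|+m$ for every nonempty set $S$ that it evaluates. Let $\mathcal F$ consist of these sets, the output if it is nonempty, and all singletons. Then $|\mathcal F|\le2^m/4$.

Choose $O\subseteq V$ uniformly at random. We call $O$ *good* if, for all $j\ge0$ and $S,S_1,\dots,S_j\in\mathcal F$,
$$S\subseteq O\cup S_1\cup\dots\cup S_j\quad\Longrightarrow\quad|S\setminus(S_1\cup\dots\cup S_j)|<(j+1)m.$$
A fixed tuple violates this with probability at most $2^{-(j+1)m}$. So $O$ fails to be good with probability at most $\sum_{j\ge0}4^{-(j+1)}=1/3$. As $\Pr(|O|\ge n/2)\ge1/2$, we can fix a good set $O$ with $|O|\ge n/2$.

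Offer each $S\in\mathcal F$ at the price $|S|+m$, and offer $O$ at the price $2m$. Let $c(X)$ be the smallest total price of offered sets that cover $X$. This function is monotone and subadditive.

We claim that $c(S)=|S|+m$ for all $S\in\mathcal F$. The set $S$ covers itself at this price, and every cover that does not use the offer $O$ costs at least as much. Since $O$ is good, a cover by $O,S_1,\dots,S_j$ costs
$$2m+jm+\sum_{i=1}^j|S_i|\ \ge\ 2m+jm+|S|-(j+1)m=|S|+m.$$
This proves the claim. The algorithm therefore has the same run on $c$, and a feasible output has at most $b=2m\rho$ elements. On the other hand, $c(O)\le2m=b/\rho$, so $\mathrm{OPT}(b/\rho)\ge n/2$. ∎

For polynomial $Q$, a constant ratio thus requires a loss of $\Omega(n/\log n)$.

### 3.3 Pareto Optimization

A greedy step makes good progress towards $f(O)$ when the prices of the elements of $O$ have a small sum. Initially this sum may be about $|O|$ times the cost of $O$. We show that exploration forces it to be small on average over the run.

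For $h:2^V\to[0,1]$, let $H(y)=E[h(R(y))]$. The set $R(y+\theta e_v)$ can be generated by adding $v$ to $R(y)$ with probability $1-e^{-\theta}$. Hence
$$\partial_vH(y)=E[h(v\mid R(y))],\qquad H(y+\theta e_v)=H(y)+(1-e^{-\theta})\,\partial_vH(y).\tag{3}$$
If $h$ is nondecreasing, then $h(v\mid\cdot)$ takes values in $[0,1]$. Applying (3) to this function gives $|\partial_u\partial_vH|\le1$. By Taylor's theorem,
$$H(y+w)\le H(y)+\nabla H(y)\cdot w+\tfrac12\|w\|_1^2\qquad\text{for }w\ge0.\tag{4}$$

The first lemma takes the place of submodularity of the cost. It says that a cheap set cannot have many elements that are both likely to be sampled and highly priced.

**Lemma 4.** *Let $h:2^V\to[0,1]$ be nondecreasing with $h(X\cup O)-h(X)\le\sigma$ for all $X$. Then, for every $y\ge0$,*
$$\sum_{v\in O}y_v\,\big(\partial_vH(y)\big)^2\le\sigma^2/4.$$

*Proof.* Write $R=R(y)$, $x_v=1-e^{-y_v}$ and $\chi_v=\mathbf 1[v\in R]-x_v$. The variables $\chi_v$ are orthogonal, with $E[\chi_v^2]=x_v(1-x_v)$.

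The variable $Z=h(R)-h(R\setminus O)-\sigma/2$ satisfies $|Z|\le\sigma/2$. For $v\in O$, the variable $\chi_v$ has mean zero and is independent of $R\setminus O$. Therefore
$$E[Z\chi_v]=E[h(R)\chi_v]=x_v(1-x_v)\,E\big[h(R\cup\{v\})-h(R\setminus\{v\})\big]=x_v\,\partial_vH(y).$$
Bessel's inequality for the $\chi_v$ with $v\in O$ and $x_v>0$ gives
$$\sum_{v\in O}\frac{x_v}{1-x_v}\big(\partial_vH(y)\big)^2\le E[Z^2]\le\frac{\sigma^2}4.$$
Finally, $x_v/(1-x_v)=e^{y_v}-1\ge y_v$. ∎

Prices can rise and fall during the run. The second lemma deals with this.

**Lemma 5.** *All positive numbers $a_1,\dots,a_N$ satisfy*
$$\sum_{t=1}^Nt\,a_t\le4\sum_{t=1}^N\sum_{j=1}^t\frac{a_t^2}{a_j}.$$

*Proof.* From $(a_t-\frac j{2t}a_j)^2\ge0$ we get
$$\frac{a_t^2}{a_j}\ge\frac jt\,a_t-\frac{j^2}{4t^2}\,a_j.$$
Sum over $1\le j\le t\le N$. On the right, the coefficient of $a_t$ is
$$\frac{t+1}2-\frac{t^2}4\sum_{i=t}^N\frac1{i^2}\ \ge\ \frac{t+1}2-\frac{t^2}4\Big(\frac1{t^2}+\frac1t\Big)=\frac{t+1}4.\qquad∎$$

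We can now analyze one call of Algorithm 1.

**Lemma 6.** *Suppose that some set $O$ has $f(O)\ge M$ and $\Delta(O)\le\sigma b$. With probability at least $1-\beta$, Search$(b,M,\beta)$ inserts a set $X$ with $\hat c(X)\le b$ and $f(X)\ge(1-\varepsilon/2)M$.*

*Proof.* Let $C(y)=E[\bar c(R(y))]$ and $G(y)=E[g(R(y))]$. Let $y(t)$ be the vector at the start of generation $t$, and $y(N+1)$ the final vector. We write $a_v(t)$ and $d_v(t)$ for the estimates of generation $t$, and put
$$G_t=G(y(t)),\qquad A_t=\sum_{v\in O}a_v(t).$$
By monotonicity of $\bar c$, we always have $2\zeta\le a_v(t)\le2$.

Given the past, each of the $2nN$ empirical means averages $\mu$ independent values from an interval of length one. By Hoeffding's inequality, all of them have error at most $\zeta$, except with probability at most $4nNe^{-2\mu\zeta^2}\le\beta/2$. We assume this from now on. At the point $y(t)$ we then have
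$$\partial_vC\le a_v(t)\le\partial_vC+3\zeta,\qquad-\partial_vG-2\zeta\le d_v(t)\le-\partial_vG.\tag{5}$$

*The cost.* Let $w=y(t+1)-y(t)$. Then $\|w\|_1\le\eta/\zeta$, and (5) gives $\nabla C(y(t))\cdot w\le2\eta$. By (4) and (2), a generation increases $C$ by at most $2\eta+\eta^2/(2\zeta^2)\le5\eta/2$. Since $C(0)=0$,
$$C(y(N+1))\le1/2.\tag{6}$$

*The prices of $O$.* Let $z_v(t)=\frac\eta n\sum_{j<t}1/a_v(j)$ be the part of $y_v(t)$ that is due to exploration. Then $z_v(t)\le y_v(t)$ and $z_v(t)\le1/(10n\zeta)$.

Truncation does not increase marginal costs, so Lemma 4 applies to $\bar c$. By (5) we have $a_v(t)^2\le2(\partial_vC)^2+18\zeta^2$, and hence
$$\sum_{v\in O}z_v(t)\,a_v(t)^2\le\frac{\sigma^2}2+\frac{9\zeta}5.$$
Moreover, $\frac\eta nA_t\le2\eta\le\zeta/5$. Adding the two bounds and using (2) yields, for every $t$,
$$\frac\eta n\sum_{v\in O}\sum_{j=1}^t\frac{a_v(t)^2}{a_v(j)}\le\frac{\sigma^2}2+2\zeta\le\sigma^2.$$
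We sum over $t$ and apply Lemma 5 to each $v\in O$. This gives
$$\sum_{t=1}^Nt\,A_t\le\frac{4nN\sigma^2}{\eta}.\tag{7}$$

*The objective.* Every set $X$ satisfies
$$-\sum_{v\in O}g(v\mid X)\ge\alpha\,g(X).\tag{8}$$
This is clear if $g(X)=0$. Otherwise, $-g(v\mid X)=\min\{g(X),f(v\mid X)/M\}$. If one of these minima equals $g(X)$, then (8) follows from $\alpha\le1$. If none does, it follows from (1) and $f(X\cup O)\ge M$.

We claim that $G_{N+1}\le\varepsilon/8$. Suppose not. Then $O\ne\emptyset$, as otherwise $g$ would vanish. Since $G$ is nonincreasing in $y$, we also have $G_t>\varepsilon/8$ for all $t$. By (5), (8) and (2), the element $u$ chosen in generation $t$ satisfies
$$\frac{-\partial_uG(y(t))}{a_u(t)}\ge\frac{d_u(t)}{a_u(t)}\ge\frac{\sum_{v\in O}d_v(t)}{A_t}\ge\frac{\alpha G_t-2n\zeta}{A_t}\ge\frac{3\alpha G_t}{4A_t}.$$
The greedy step has length $\theta=\eta/a_u(t)\le1/2$, so $1-e^{-\theta}\ge3\theta/4$. Using $y(t+1)\ge y(t)+\theta e_u$ and (3), we obtain
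$$G_{t+1}\le G_t\Big(1-\frac{9\alpha\eta}{16A_t}\Big)\le G_t\exp\Big(-\frac{\alpha\eta}{2A_t}\Big).$$
The Cauchy–Schwarz inequality, (7) and $\sum_{t=1}^N\sqrt t\ge\frac23N^{3/2}$ give
$$\sum_{t=1}^N\frac1{A_t}\ge\frac{\big(\sum_t\sqrt t\big)^2}{\sum_tt\,A_t}\ge\frac{N^2\eta}{9n\sigma^2}.$$
As $G_1\le1$, it follows that
$$G_{N+1}\le\exp\Big(-\frac{\alpha(N\eta)^2}{18n\sigma^2}\Big)=\exp\Big(-\frac{\alpha}{450\,n\sigma^2}\Big)=\frac\varepsilon8.$$
This contradiction proves the claim.

*The final samples.* Let $X$ be a sample of $R(y(N+1))$. By (6) and Markov's inequality, $\Pr(\hat c(X)>b)\le1/2$. By the claim, $\Pr(g(X)>\varepsilon/2)\le1/4$. So $X$ has both required properties with probability at least $1/4$. The probability that all $\mu$ samples fail is at most $(3/4)^\mu\le\beta/2$. ∎

The following theorem is our main result and covers the static case. From here on, let
$$\rho^*=43\sqrt{n\ln(8/\varepsilon)/\alpha},\qquad \ell(B)=1+\log_2\max\{1,B/\delta\}.$$
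In bounds on the number of evaluations, the $O$-notation hides factors polynomial in $1/\alpha$ and $1/\varepsilon$.

**Theorem 7.** *Let $\hat c$ be any monotone function with $\hat c(\emptyset)=0$ and $\delta>0$. PODS makes $O\big(n^5\ell(B)\log^2(n\ell(B))\big)$ evaluations. With probability at least $1-1/n$, its population contains, for every $b\in[0,B]$, a solution $X$ with $c(X)\le\hat c(X)\le b$ and*
$$f(X)\ge(1-\varepsilon)\max\{f(O):\Delta(O)\le b/\rho^*\}.$$

*Proof.* Steps 1 and 2 take $O(n^5)$ evaluations. Level $i$ takes $O((J+1)nN\mu)=O(n^5\log^2(n(i+2)))$ evaluations, and there are at most $\ell(B)$ levels.

Say that a call of Search *fails* if the hypothesis of Lemma 6 holds for it but no set as in the conclusion is inserted. Whether the hypothesis holds depends only on the instance and the arguments of the call. So the probability that some call fails is at most $\sum_{i\ge0}(J+1)\beta_i=1/n$. Assume that none does.

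Let $b\in[0,B]$ and $\Delta(O)\le b/\rho^*$. If $O=\emptyset$, then $O$ is inserted in step 1. Otherwise $b\ge\Delta(O)\ge\delta$, so there is a level $i$ with $b/2<b_i\le b$. Since $43\ge2\sqrt{450}$, we have $\Delta(O)\le\sigma b_i$.

In particular, every $v\in O$ has $\hat c(v)\le b_i$. Thus (1) with $X=\emptyset$ gives $f(O)\le nF_i/\alpha$. If $f(O)\le F_i$, a singleton inserted in step 1 suffices.

Otherwise $F_i>0$. Let $j$ be the largest integer with $M:=F_i(1-\varepsilon/2)^{-j}\le f(O)$. Then $M\ge(1-\varepsilon/2)f(O)$. Also $j\ge0$ and $e^{\varepsilon j/2}\le n/\alpha$, so $j\le J$. The call with target $M$ at level $i$ satisfies the hypothesis of Lemma 6. It inserts a set $X$ with $\hat c(X)\le b_i\le b$ and
$$f(X)\ge(1-\varepsilon/2)^2f(O)\ge(1-\varepsilon)f(O).$$
In every case, $P$ retains a solution that dominates the inserted set. ∎

We now turn to the dynamic problem. The success probability below holds for the whole sequence of changes.

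**Theorem 8.** *With probability at least $1-1/n$, the guarantee of Theorem 7 holds after the update for every change of the bound, even if the changes depend on the population. A decrease needs no evaluations. An increase from $B>0$ to $B^*$ needs $O\big(n^5\lceil\log_2(B^*/B)\rceil\log^2(n\ell(B^*))\big)$ evaluations.*

*Proof.* Each level is processed at most once, and its calls of Search depend neither on $P$ nor on the current bound. We may therefore fix the random choices of all levels in advance. The union bound in the proof of Theorem 7 already ranges over all levels $i\ge0$.

A decrease creates no new level. An increase processes only levels with $B<2^i\delta\le B^*$, and there are at most $\lceil\log_2(B^*/B)\rceil$ of them. ∎

Two corollaries express these results in terms of the budget loss. The first follows because a subadditive $\hat c$ has $\Delta(O)=\hat c(O)\le\psi c(O)$. Note that the assumption concerns the function $\hat c$ that is actually evaluated.

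**Corollary 9.** *Let $\hat c$ be monotone and subadditive. Within the bounds of Theorems 7 and 8, and with probability at least $1-1/n$, PODS maintains a $(1-\varepsilon)$-approximation with loss $\psi\rho^*$ for every $b\in[0,B]$.*

The second corollary strengthens the approximation guarantee of [16, Theorem 5] for all values of its parameters.

**Corollary 10.** *Let $c$ and $\hat c$ have submodularity ratio at least $\alpha_c>0$. Within the bounds of Theorems 7 and 8, and with probability at least $1-1/n$, PODS maintains for every $b\in[0,B]$ a solution $X$ with $c(X)\le b$ and*
$$f(X)\ge\max\Big\{(1-\varepsilon)\,\mathrm{OPT}\Big(\frac{\alpha_cb}{\psi\rho^*}\Big),\ (1-e^{-\alpha_f})\,\mathrm{OPT}\Big(\frac b{\rho_0}\Big)\Big\}.$$
*In particular, $\varepsilon=1/e$ gives a $(1-e^{-\alpha_f})$-approximation with loss $\min\{\rho_0,\ 76(\psi/\alpha_c)\sqrt{n/\alpha}\}$.*

*Proof.* The first term follows from $\Delta(O)\le\psi c(O)/\alpha_c$. For the second, let $c(O)\le b/\rho_0$ and define $w(X)=\sum_{v\in X}\hat c(v)/\alpha_c$. Then $\hat c(v\mid X)\le w(v)$ for all $X$ and $v$.

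We first show $w(O)\le b$, following [15, 20]. Put $\theta=\alpha_c(1-\kappa_c)$. For $v\notin X$ we have
$$c(v\mid X)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge\theta\,c(v).$$
Taking $X=\emptyset$ shows $\theta\le1$. Hence $\rho_0\ge1$ and $|O|\le K_c$. Building up $O$ with its most expensive element first gives
$$c(O)\ge\Big(\theta+\frac{1-\theta}{K_c}\Big)\sum_{v\in O}c(v)\ge\frac{\alpha_c(1+\theta(K_c-1))}{\psi K_c}\,w(O)\ge\frac{w(O)}{\rho_0}.$$
So $w(O)\le b$. If $|O|\le3$, then $O$ is inserted in step 1, and $\hat c(O)\le w(O)\le b$.

Otherwise, consider the last three elements of $O$ in the order of step 2. Name them $h_1,h_2,h_3$ such that $h_1$ maximizes $f(\cdot\mid\emptyset)$ among the three, and $h_2$ maximizes $f(\cdot\mid\{h_1\})$ among the other two. Let $S=\{h_1,h_2\}$, $Y=O\setminus\{h_3\}$ and $O'=Y\setminus S$. Then
$$\alpha_f\big(f(O)-f(Y)\big)\le\min\{f(h_3\mid\emptyset),\,f(h_3\mid\{h_1\})\}\le f(S)/2.\tag{9}$$

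Let $j$ be minimal with $O'\subseteq V_j$, so that $w(v)\le w(h_3)$ for all $v\in V_j$. Consider the run of step 2 for $j$ and $S$. When it adds $v$ to $X$, the greedy choice and (1) imply
$$f(v\mid X)\ge\frac{\alpha_f\,\hat c(v\mid X)}{w(O')}\big(f(Y)-f(X)\big).$$
So the positive part of $f(Y)-f(X)$ is multiplied by at most $\exp(-\alpha_f\hat c(v\mid X)/w(O'))$.

Let $X$ be the first set of the run with $\hat c(X)-\hat c(S)\ge w(O')$. If there is none, let $X$ be the last set, which contains $Y$. In both cases,
$$\hat c(X)\le w(S)+w(O')+w(h_3)=w(O)\le b.$$
Moreover, by (9),
$$f(X)\ge(1-e^{-\alpha_f})f(Y)+e^{-\alpha_f}f(S)\ge(1-e^{-\alpha_f})f(O)+\Big(e^{-\alpha_f}-\frac{1-e^{-\alpha_f}}{2\alpha_f}\Big)f(S).$$
The last bracket is nonnegative because $e^x-1\le2x$ on $[0,1]$. This proves the second term.

The final statement follows from $1-1/e\ge1-e^{-\alpha_f}$ and $43\sqrt{\ln(8e)}\le76$. ∎

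### 3.4 Limits of Randomized Algorithms

We finally show that $\rho^*$ has nearly the right dependence on $n$, $\alpha$ and $\varepsilon$, even for a single budget and a submodular cost. The cost function is the hidden-set construction of [8, 19]. We combine it with an objective that accounts for $\alpha$ and $\varepsilon$.

**Theorem 11.** *Consider a randomized algorithm that makes at most $Q$ evaluations. Let $m=\lceil\ln(8(Q+1))\rceil$, $\alpha\in(0,1]$ and $1\le\rho\le n/(30m)$. There is an instance with $\alpha_f\ge\alpha$, a monotone submodular cost $c=\hat c$ and a budget $b$ on which, with probability at least $3/4$, the output is infeasible or has value at most*
$$\big(1-e^{-240\alpha\rho^2m/n}\big)\,\mathrm{OPT}(b/\rho).$$

*Proof.* Put $b=\rho m$, $s=\lfloor b\rfloor$, $h=\lfloor n/(30\rho)\rfloor$ and $r=1-\alpha/h$. Then $h\ge m\ge3$, $h\ge n/(60\rho)$ and $s+h\le n/15$. For integers $j,x\ge0$, let
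$$p_j(x)=r^{\min\{x,j\}}\max\Big\{0,\ 1-\frac{\max\{0,x-j\}}h\Big\}.$$
For a uniformly random set $O$ of size $2h$, define
$$c(X)=\min\{|X|,\ |X\setminus O|+m,\ s+1\},\qquad f(X)=1-r^{|X\setminus O|}\,p_h(|X\cap O|)\,p_s(|X|).$$
The cost is a matroid rank function, so it is monotone and submodular. As $c(O)\le m$ and $f(O)=1$, we have $\mathrm{OPT}(b/\rho)=1$.

We check that $\alpha_f\ge\alpha$. The decrements $p_j(x)-p_j(x+1)$ equal $\alpha r^x/h$ for $x<j$, then $r^j/h$ for $h$ steps, and then $0$. Thus each of the three factors in $1-f$ is a nonnegative nonincreasing function $g$ with
$$-g(v\mid X)\ge-\alpha\,g(v\mid Y)\qquad\text{for }X\subseteq Y,\ v\notin Y.$$
This property passes to products, because
$$(g_1g_2)(v\mid X)=g_1(v\mid X)\,g_2(X)+g_1(X\cup\{v\})\,g_2(v\mid X).$$
Hence $f$ is monotone and $\alpha_f\ge\alpha$.

Let $c_0(X)=\min\{|X|,s+1\}$ and $f_0(X)=1-r^{|X|}p_s(|X|)$. These functions do not depend on $O$. For a fixed set $T$ and an integer $k\ge1$,
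$$\Pr(|T\cap O|\ge k)\le\binom{|T|}k\Big(\frac{2h}n\Big)^k\le\Big(\frac{2eh|T|}{kn}\Big)^k.$$
Now fix $X$, and fix a subset $T\subseteq X$ of size $c_0(X)\le2\rho m$.

- If $c(X)\ne c_0(X)$, then $|T\cap O|>m$. This has probability at most $(2e/15)^m\le e^{-m}$.
- If $f(X)\ne f_0(X)$, then $|X|<s+h$ and $|X\cap O|>h$. This has probability at most $(2e/15)^h\le e^{-m}$.

Fix the random choices of the algorithm and run it on $(f_0,c_0)$. With probability at least $1-2(Q+1)e^{-m}\ge3/4$ over $O$, the two instances agree on all evaluated sets and on the output. By averaging, there is one set $O$ for which this happens with probability at least $3/4$ over the choices of the algorithm.

In that event the algorithm has the same run on $(f,c)$. A feasible output $X$ then has $|X|\le s$, and therefore
$$f(X)\le1-r^{2s}\le1-e^{-4\alpha s/h}\le1-e^{-240\alpha\rho^2m/n}.\qquad∎$$

With polynomially many evaluations, a ratio $1-\varepsilon$ therefore requires a loss of
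$$\Omega\Big(\min\Big\{\frac n{\log n},\ \sqrt{\frac{n\ln(1/\varepsilon)}{\alpha\log n}}\Big\}\Big).$$
For $\varepsilon\le1/2$, the second term is within a factor $O(\sqrt{\log n})$ of $\rho^*$.

## 4 Conclusions

Guarantees for Pareto optimization under general costs have so far relied on the submodularity ratio and the curvature of the cost, and they could lose a factor of order $n$ in the budget. We have shown that one population can provide $(1-\varepsilon)$-approximations for all budgets with a loss of order $\sqrt n$, for every monotone subadditive cost. Deterministic algorithms lose $\Omega(n/\log n)$ on this class, so randomized search has a provable advantage over every deterministic greedy approach.

A gap of order $\sqrt{\log n}$ remains between our bounds for randomized algorithms. Our guarantees concern PODS, and we do not know whether POMC with standard bit mutation achieves a sublinear loss. We have not optimized the number of evaluations or tested the algorithm experimentally.
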